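# Removing Background Noise at a Cost Proportional to the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much is lost when noise is removed from a dataset before an ordinary centroid-based clustering algorithm is applied. Suppose that $z$ of the $n$ input points are arbitrary noise. We compute, in polynomial time, $O(\log^2 n)$ subsets of exactly $n-z$ points. For any $k$-clustering of the clean data, one of these subsets has a $k$-clustering whose cost is larger by at most a constant times *the cost of the $z$ most expensive clean points*. This holds for $k$-means, $k$-medians and every loss of at most quadratic growth, in every metric space, with no assumption on the sizes or separation of the clusters. Thus, on light-tailed data, any clustering algorithm can be made robust at the price of a factor that tends to 1 with the noise rate. We also give a version that is independent of $k$ and of the loss, and a version that loses only a factor $1+\varepsilon$ on all inputs and runs in time $2^{O(z)}\cdot\mathrm{poly}$. The order of the additive error is optimal unless P = NP, and the single-exponential running time is optimal under Gap-ETH.

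## 1. Introduction

Clustering algorithms are usually designed and analyzed for clean data, while real datasets also contain points that belong to no cluster. Because different applications call for different algorithms, Ben-David & Haghtalab (2014) argued that noise should be handled in a modular way. One should transform the input efficiently, and then let the user run any centroid-based algorithm.

Their transformation truncates all distances at a threshold. Their guarantees concern exact minimizers. Their cost bounds either grow with the radius of the entire clean dataset, or require separated clusters that are each larger than the noise set. They set aside the alternative of *trimming*, that is, deleting the best $z$ points, as computationally intractable.

Can the right $z$ points be deleted without solving the clustering problem itself? The difficulty is that the two tasks interact. Deleting a small remote group frees a center, and one freed center can change the cost of all the other points by a constant factor. A mistake on two points can therefore be as harmful as a mistake on half of the data. Known efficient deletion rules do lose a constant factor, however small the noise is.

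We show that this loss can be avoided. The damage can be confined to $O(z)$ points, while every other retained point keeps its center. This holds for every clustering of the clean data simultaneously, including an optimal one that we are unable to compute.

Section 4 defines the paradigm and Section 5 the quantities by which it is measured. Section 6 proves three guarantees.

- If the clean clusters have radius $r$, the additional cost is $O(z)\cdot g(O(r))$ for every nondecreasing loss $g$. The deleted sets depend on neither $k$ nor $g$ (Theorem 1).
- For losses of at most quadratic growth, no radius parameter is needed. The additional cost is of the order of the cost of the $z$ most expensive clean points (Theorem 2, our main result).
- With $2^{O(z)}\cdot\mathrm{poly}$ preprocessing, the loss is a factor $1+\varepsilon$ on every input (Theorem 3).

In all three, exactly $z$ points are discarded and no extra centers are used. Section 7 proves the corresponding lower bounds, already for Euclidean $k$-means. Section 8 compares the paradigms on an example.

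## 2. Related Work

Trimmed $k$-means was introduced by Cuesta-Albertos et al. (1997), and the approximability of clustering with outliers was first studied by Charikar et al. (2001). Constant-factor algorithms that respect both $k$ and $z$ are due to Chen (2008), Krishnaswamy et al. (2018) and Gupta et al. (2021). Jiang (2026) recently obtained $9+\varepsilon$ for $k$-means. Much better ratios are known without noise, including $1+2/e+\varepsilon$ for metric $k$-medians (OpenAI, 2026) and $4+\varepsilon$ for Euclidean $k$-means (Byrka et al., 2026). Jiang (2026) surveys further improvements.

The closest work consists of reductions from noisy to clean clustering, which are of two kinds. Im et al. (2020) and Jiang & Zhou (2026) delete points of low density. Their rules are faster than ours, but they lose a constant factor, and their guarantees with $O(z)$ deletions assume that every optimal cluster is larger than the noise set. Theorem 2 needs no such assumption and replaces the constant factor by an additive term.

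Agrawal et al. (2023) and Jaiswal & Kumar (2023) lose only a factor $1+\varepsilon$, the latter with $((k+z)/\varepsilon)^{O(z)}$ calls to the clustering algorithm. For fixed $\varepsilon$, Theorem 3 makes $O(\log 2z)$ calls after $2^{O(z)}\cdot\mathrm{poly}$ preprocessing.

Several of our tools are borrowed. Scanning balls in order of density goes back to Charikar et al. (2001). The observation that a center is either cheap to remove or isolated underlies the work of Awasthi et al. (2010) and Li & Svensson (2016). Lemma 2 uses rounding steps of Chakrabarty et al. (2020) and Krishnaswamy et al. (2018). Lemma 3 uses color coding (Alon et al., 1995), which Jiang (2026) also applies to merge dense cells. The hardness proof modifies the embedding of vertex cover by Awasthi et al. (2015). The new ingredient is Lemma 1, which transfers solutions in both directions between an unknown clustering and an explicit coarse problem.

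## 3. Preliminaries

Let $(E,d)$ be a metric space and let $\mathcal X$ be a multiset of $n$ points of $E$. Centers may be any points of $E$. We write $B(x,r)$ for the closed ball of radius $r$ around $x$. The noise budget is an integer $z$ with $1\le z<n$. Running times count arithmetic operations and evaluations of distances and losses.

A *loss* is a nondecreasing function $g:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. For $\mathcal Y\subseteq\mathcal X$ and a finite nonempty $O\subseteq E$, let
$$\Lambda(\mathcal Y,O)=\sum_{x\in\mathcal Y}g(d(x,O)),\qquad \mathrm{OPT}_k(\mathcal Y)=\inf_{|O|\le k}\Lambda(\mathcal Y,O),\qquad \mathrm{OPT}_{k,z}=\min_{|\mathcal Y|=n-z}\mathrm{OPT}_k(\mathcal Y).$$
A clustering algorithm is *$\alpha$-approximate* if on every input $\mathcal Y\subseteq \mathcal X$ it returns at most $k$ centers of cost at most $\alpha\,\mathrm{OPT}_k(\mathcal Y)$.

A loss is *moderate* if $g(0)=0$ and $g(s)/s^2$ is positive and nonincreasing for $s>0$. Examples are $s$, $s^2$, the Huber loss, and their truncations. If $g$ is moderate, then $\sqrt{g(s)}/s$ is nonincreasing, so $\sqrt g$ is subadditive and $\sqrt{g\circ d}$ is a metric. In proofs about moderate losses we pass to this metric and assume that $g(s)=s^2$.

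We use the following result. Any constant in place of 10 would do.

**Fact 1** (Jiang, 2026, Theorem 1.1). *There is a deterministic polynomial-time algorithm that takes points and candidate centers in a metric space, together with integers $a$ and $z$. It selects $a$ candidates and discards $z$ points, so that the sum of squared distances from the remaining points to the selected candidates is at most 10 times the minimum possible.*

Moving each center to a nearest data point at most doubles the distance from any data point to the set of centers. Hence, for a moderate loss, Fact 1 with candidate set $\mathcal X$ gives a solution whose cost $U$ satisfies
$$\mathrm{OPT}_{k,z}\le U\le 40\,\mathrm{OPT}_{k,z}.\tag{1}$$

## 4. The Filtering Paradigm

The transformation that we study only deletes points. It leaves the distance function unchanged, so the user's algorithm may rely on any property of the space $E$.

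**Definition 1** (Filter). *A* filter *takes $\mathcal X$, $z$ and possibly further parameters, and returns a list of subsets of $\mathcal X$, each of size $n-z$.*

**Definition 2** ($z$-Filtered Paradigm). *Given a filter and a clustering algorithm $\mathcal A$, the algorithm $RF_z(\mathcal A)$ runs $\mathcal A$ on each listed subset and selects the subset $\mathcal Y$ with the lowest resulting cost. It returns the clusters of $\mathcal A(\mathcal Y)$ together with the noise cluster $\mathcal X\setminus\mathcal Y$.*

The list is computed before $\mathcal A$ is called, so the same list serves every algorithm.

## 5. Measures of Robustness

A *reference clustering* is a pair $(\mathcal I,O)$, where $\mathcal I\subseteq\mathcal X$ has at least $n-z$ points and $O\subseteq E$ is a finite nonempty set of centers. We think of $\mathcal I$ as the clean data. Neither $\mathcal I$ nor $O$ is known to the filter. The *radius* of the pair is $\max_{x\in\mathcal I}d(x,O)$.

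Our first measure counts the points that are harmed by the deletion. It does not refer to a loss.

**Definition 3** (Preservation). *A set $\mathcal Y$ $(s,\rho)$-preserves $(\mathcal I,O)$ if there is a set $O'\subseteq E$ with $|O'|\le|O|$ such that every point of $\mathcal Y$ is within $\rho$ of $O'$, and all but at most $s$ points $x\in\mathcal Y$ belong to $\mathcal I$ and satisfy $d(x,O')\le d(x,O)$.*

Our second measure is the additive error $\beta$ in a bound of the form
$$\mathrm{OPT}_k(\mathcal Y)\le\Lambda(\mathcal I,O)+\beta.$$
Suppose that $\mathcal A$ is exact, $O$ is optimal for $\mathcal I$, and $z=|\mathcal X\setminus\mathcal I|$. Then such a bound for a listed set implies that $\mathcal I$ is $\beta$-cost-robust with respect to $RF_z(\mathcal A)$, in the sense of Ben-David & Haghtalab (2014, Definition 5). The right scale for $\beta$ turns out to be the following.

**Definition 4** (Tail). *The* tail *$\tau_z(\mathcal I,O)$ is the sum of the $z$ largest terms of $\Lambda(\mathcal I,O)$, or of all its terms if there are fewer than $z$.*

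If the radius is $r$, then
$$\frac zn\,\Lambda(\mathcal I,O)\le\tau_z(\mathcal I,O)\le\min\{z\,g(r),\ \Lambda(\mathcal I,O)\}.\tag{2}$$

## 6. Robustness of the Filtering Paradigm

We prove three guarantees. They share one structural lemma and differ in how an auxiliary problem is solved. All three filters are deterministic.

### RADIUS OF THE CLUSTERS

**Theorem 1.** *There is a polynomial-time filter that, given $\mathcal X$, $z$ and $r>0$, lists at most $\lceil\log_2z\rceil+2$ sets such that every reference clustering of radius at most $r$ is $(45z,\,783r)$-preserved by one of them.*

In particular, for each such $(\mathcal I,O)$, one listed set satisfies
$$\mathrm{OPT}_{|O|}(\mathcal Y)\le\Lambda(\mathcal I,O)+45z\,g(783r)$$
for all losses $g$ at once.

The proof uses a coarse version of the data. Fix $r>0$ and let $\mathrm{mass}(x)=|\mathcal X\cap B(x,2r)|$. Scan $\mathcal X$ in nonincreasing order of mass, and put a point into the *net* $Q$ if it is farther than $4r$ from all earlier members of $Q$. For $x\in\mathcal X$, let $\hat x$ be the earliest member of $Q$ within distance $4r$ of $x$. Then
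$$d(x,\hat x)\le4r,\qquad \mathrm{mass}(\hat x)\ge\mathrm{mass}(x),$$
and the balls $B(q,2r)$ for $q\in Q$ are pairwise disjoint.

A set $A\subseteq E$ *displaces* $x$ if $\hat x\notin A$. We write
$$n_q=|\{x\in\mathcal X:\hat x=q\}|,\qquad H_h=\{q\in Q:\mathrm{mass}(q)>h\},\qquad L_t=\{0,1,2,4,\dots,2^{\lceil\log_2t\rceil}\}.$$

In the coarse problem every point $x$ is placed at $\hat x$, and all of $H_h$ is required to be among the centers. Part (a) of the next lemma says that this problem has a good solution $A^*$. Part (b) says that any coarse solution of no larger size can be converted back without increasing the number of centers of $O$. This is so even though $|A^*|$ and $|O|$ may be very different.

**Lemma 1.** *Let $O\subseteq E$ be finite and nonempty. Let $R\subseteq\mathcal X$ consist of points within distance $r$ of $O$, and let $t\ge\max\{1,|\mathcal X\setminus R|\}$. Then there are $h\in L_t$, a set $T$ with $\mathcal X\setminus R\subseteq T\subseteq\mathcal X$ and $|T|\le15t$, and a finite nonempty set $A^*$ with $H_h\subseteq A^*\subseteq E$, such that the following hold.*

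*(a) $A^*$ displaces only points of $T$, and $d(\hat x,A^*)\le d(x,O)+119r$ for all $x\in\mathcal X$.*

*(b) For every nonempty $A$ with $H_h\subseteq A\subseteq E$ and $|A|\le|A^*|$, there is a set $O'\subseteq E$ with $|O'|\le|O|$ such that*

- *$d(x,O')\le d(\hat x,A)+63r$ for all $x\in\mathcal X$, and*
- *$d(x,O')\le d(x,O)$ for every $x\notin T$ that $A$ does not displace.*

*Proof.* Assign each point of $R$ to a nearest center in $O$. Let $R_o$ be the set assigned to $o$, let $w(o)=|R_o|$, and extend $w$ additively to sets of centers. Since $R_o$ has diameter at most $2r$,
$$d(o,\hat x)\le5r\quad\text{and}\quad\mathrm{mass}(\hat x)\ge w(o)\qquad\text{for all }x\in R_o.\tag{3}$$

**Step 1: choosing $h$.** Scan $O$ in nonincreasing order of $w$, and put a center into $P$ if it is farther than $14r$ from all earlier members of $P$. For $j\in L_t$, let $D_j$ be the set of centers $o$ with $w(o)\le j$ such that either $o\notin P$, or $o$ is within $14r$ of a center $o'\in O$ with $w(o')>j$.

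Let $h$ be the largest member of $L_t$ with $w(D_h)\le2t$. It exists because $w(D_0)=0$. Write $H=H_h$.

Call $q\in H$ *lost* if $B(q,2r)$ contains no point of $R$, and let $u$ be the number of lost points. Their balls are disjoint and each contains at least $h+1$ points of $\mathcal X\setminus R$. Thus $u(h+1)\le t$.

If $h$ is the largest member of $L_t$, then $u=0$, and we set $h^+=h$ and $D'=\emptyset$. Otherwise let $h^+\le2(h+1)$ be the next member of $L_t$. Then $w(D_{h^+})>2t$, so
$$|D_{h^+}|>2t/h^+\ge t/(h+1)\ge u.$$
Choose $D'\subseteq D_{h^+}$ with $|D'|=u$. We have $w(D')\le uh^+\le2t$.

Call the centers in $D_h\cup D'$ *closed* and the other centers *survivors*. At least $u$ centers are closed. Let $T_1$ consist of $\mathcal X\setminus R$ and the sets $R_o$ of all closed centers. Then $|T_1|\le5t$.

**Step 2: the survivors.** Call a center *small* if $w(o)\le h$, *medium* if $h<w(o)\le h^+$, and *large* otherwise. Large centers survive. A small survivor is not in $D_h$, so it belongs to $P$ and is farther than $14r$ from all medium and large centers. Consequently,
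$$\text{a small survivor is farther than }14r\text{ from every other survivor.}\tag{4}$$

We claim that every center is within $56r$ of a survivor. Let $o$ be closed. There is $p\in P$ with $d(o,p)\le14r$ and $w(p)\ge w(o)$, possibly $p=o$. If $p$ is closed, then $p\in P\cap(D_h\cup D_{h^+})$, so $p$ is within $14r$ of a center of a strictly higher class. Thus within $28r$ of $o$ there is either a survivor or a center of a class higher than that of $o$. Applying this at most twice proves the claim.

If $q\in H$ is not lost, then $d(q,O)\le3r$, so some survivor is within $59r$ of $q$. Designate a nearest survivor as the *guard* of $q$.

A survivor is *anchored* if it is a guard or is within $5r$ of $H$. Otherwise it is *free*. Every anchored survivor is within $59r$ of $H$. By (3), medium and large survivors are within $5r$ of $H$, so all free survivors are small.

**Step 3: the set $T$.** Call a small survivor $o$ *swamped* if $|T_1\cap B(o,7r)|\ge w(o)$. These balls are disjoint by (4), so the swamped survivors have total weight at most $|T_1|$.

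Call a guard *remote* if it is farther than $5r$ from $H$. A remote guard is small. If it guards $q$, then no survivor is within $3r$ of $q$, and so all of the more than $h$ data points in $B(q,2r)$ belong to $T_1$. Distinct guards guard distinct net points, whose balls are disjoint. Hence the remote guards also have total weight at most $|T_1|$.

Let $T$ be the union of $T_1$ and the sets $R_o$ of all swamped survivors and remote guards. Then $|T|\le15t$.

**Step 4: the net does not split the remaining small clusters.** Let $o$ be a small survivor that is not swamped. In particular $R_o\ne\emptyset$. We first show that
$$q\in Q,\quad d(o,q)\le5r,\quad \mathrm{mass}(q)\ge w(o)\quad\Longrightarrow\quad R_o\subseteq B(q,4r).\tag{5}$$
Indeed, $B(q,2r)\subseteq B(o,7r)$, and by (4) every data point in the latter ball belongs to $R_o$ or to $T_1$. Fewer than $w(o)$ of them belong to $T_1$. So $B(q,2r)$ contains a point of $R_o$, and (5) follows because $R_o$ has diameter at most $2r$.

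Let $q_o$ be the earliest of the net points $\hat x$ with $x\in R_o$. By (3) and (5), $R_o\subseteq B(q_o,4r)$. It follows from the definition of $\hat x$ that $\hat x=q_o$ for all $x\in R_o$.

If, in addition, $o$ is within $5r$ of some $q\in H$, then (5) applies to $q$. Hence $q_o$ is no later than $q$ in the scan, and $q_o\in H$.

**Step 5: proof of (a).** Let $A^*$ consist of $H$ and one point for each free survivor $o$, namely $o$ itself if it is swamped, and $q_o$ otherwise.

Every survivor is within $59r$ of $A^*$, so every center of $O$ is within $115r$ of $A^*$. This gives $d(\hat x,A^*)\le d(x,O)+119r$.

Now let $x\notin T$. Then $x\in R_o$ for a survivor $o$ that is neither swamped nor a remote guard. If $o$ is medium or large, then $\hat x\in H$ by (3). If $o$ is small and anchored, then it is within $5r$ of $H$, and $\hat x=q_o\in H$. If $o$ is free, then $\hat x=q_o\in A^*$. In no case is $x$ displaced.

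**Step 6: proof of (b).** For $a\in A\setminus H$, let $\sigma(a)$ be the free survivor within $5r$ of $a$ if there is one, and let $\sigma(a)=a$ otherwise. By (4), there is at most one such survivor. Define
$$O'=\{\text{anchored survivors}\}\cup\{\text{lost points}\}\cup\sigma(A\setminus H).$$
We have $|A\setminus H|\le|A^*|-|H|$, which is at most the number of free survivors. The number of lost points is at most the number of closed centers. Therefore $|O'|\le|O|$.

Each point of $H$ is either in $O'$ or within $59r$ of its guard, and each $a\in A\setminus H$ is within $5r$ of $\sigma(a)$. Thus $d(x,O')\le4r+d(\hat x,A)+59r$ for all $x$.

Finally, let $x\notin T$ and $\hat x\in A$, and let $o$ be the survivor with $x\in R_o$. If $o$ is anchored, then $o\in O'$. If $o$ is free, then $d(o,\hat x)\le5r$ implies $\hat x\notin H$, and $o=\sigma(\hat x)\in O'$. In both cases $d(x,O')\le d(x,o)=d(x,O)$. □

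We will twice need centers that lie in the net. Replace each point of $A^*$ by a nearest member of $Q$. The resulting set $A_0$ satisfies
$$H_h\subseteq A_0\subseteq Q,\qquad|A_0|\le|A^*|,\qquad d(\hat x,A_0)\le2\,d(\hat x,A^*)\ \text{ for all }x.\tag{6}$$
In particular, $A_0$ displaces only points of $T$.

The next lemma solves the coarse problem needed for Theorem 1. Given $H\subseteq Q$, call a set $A$ *$(s,\rho)$-admissible* if $H\subseteq A\subseteq Q$, the set $A$ displaces at most $s$ points, and $d(\hat x,A)\le\rho$ for at least $n-z$ points $x$.

**Lemma 2.** *If an $(s,\rho)$-admissible set exists, then in polynomial time one can find a $(2s,3\rho)$-admissible set that is no larger than the smallest $(s,\rho)$-admissible set.*

*Proof.* Call $q$ *forced* if $q\in H$ or $n_q>s$. Every $(s,\rho)$-admissible set contains the forced points. Minimize $\sum_q y_q$ over $y,c\in[0,1]^Q$, subject to $y_q=1$ for forced $q$ and
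$$\sum_qn_qy_q\ge n-s,\qquad\sum_qn_qc_q\ge n-z,\qquad c_q\le\sum_{q'\in Q\cap B(q,\rho)}y_{q'}.$$
Let $a$ be the optimal value, rounded up. Then $a$ is at most the size of any $(s,\rho)$-admissible set.

Scan $Q$ in nonincreasing order of $c_q$, and make a point a *leader* if it is farther than $2\rho$ from all earlier leaders. Assign each $q$ to the earliest leader within $2\rho$, and let $W_\ell$ be the sum of $n_q$ over the points assigned to leader $\ell$. Then $\sum_\ell W_\ell c_\ell\ge n-z$, and the sets $Q\cap B(\ell,\rho)$ are disjoint.

In each of these sets choose a point $v_\ell$. Take a forced point if there is one, and otherwise a point with the largest $n_q$. Move $y$-value to $v_\ell$ from the rest of the set, until $y_{v_\ell}=1$ or nothing is left to move. Afterwards $y_{v_\ell}\ge c_\ell$, and $\sum_qn_qy_q$ has not decreased. So the following linear program has value at least $n-s$:
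$$\max\sum_qn_qy_q\quad\text{s.t.}\quad\sum_qy_q\le a,\quad\sum_\ell W_\ell\,y_{v_\ell}\ge n-z,\quad y\in[0,1]^Q,\quad y_q=1\text{ for forced }q.$$

An optimal vertex has at most two fractional coordinates. If it has one, round it up, which is feasible because $a$ is an integer. If it has two, the first constraint is tight, so they sum to 1. Round up one with the larger coefficient in the second constraint, and round down the other. This preserves both constraints. It lowers the objective by at most $s$, because a fractional coordinate is not forced.

The resulting set has size at most $a$ and displaces at most $2s$ points. Every net point assigned to $\ell$ is within $3\rho$ of $v_\ell$, so the set is $(2s,3\rho)$-admissible. □

*Proof of Theorem 1.* For each $h\in L_z$, run the procedure of Lemma 2 with $H=H_h$, $s=15z$ and $\rho=240r$, skipping $h$ if the first linear program is infeasible. If the procedure returns $A$, list a set $\mathcal Y$ of $n-z$ points with $d(\hat x,A)\le720r$.

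Let $(\mathcal I,O)$ have radius at most $r$, and apply Lemma 1 with $R=\mathcal I$ and $t=z$. By part (a) and (6), the set $A_0$ is $(15z,240r)$-admissible for the resulting $h$. So for this $h$ the procedure returns a set $A$ with $|A|\le|A^*|$ that displaces at most $30z$ points.

Let $O'$ be given by part (b). Every point of $\mathcal Y$ is within $783r$ of $O'$. At most $45z$ points are displaced or lie in $T$. All other points belong to $\mathcal I$ and satisfy $d(x,O')\le d(x,O)$. □

### TAIL OF THE COST

A single distant clean point can make the radius large. For moderate losses, the radius can be replaced by the tail, and the parameter $r$ disappears.

**Theorem 2.** *There is an absolute constant $C$ and a polynomial-time filter with the following property. Given $\mathcal X$, $k$, $z$ and a moderate loss, it lists $O(\log(2z)\log(2n/z))$ sets. For every reference clustering $(\mathcal I,O)$ with $|O|\le k$, some listed set $\mathcal Y$ satisfies*
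$$\mathrm{OPT}_k(\mathcal Y)\le\Lambda(\mathcal I,O)+C\,\tau_z(\mathcal I,O).$$

*Proof.* Assume $g(s)=s^2$, and let $C_1=4\cdot10^6$. The filter first computes the solution of cost $U$ in (1) and lists its retained points. If $U>0$, it then considers every pair $(r,h)$ with
$$zr^2=2^{-i}U\ \text{ for an integer }\ 0\le i\le\log_2(40n/z),\qquad h\in L_{2z}.$$

For each pair, form an instance whose candidate set is $Q$. Its points are the $n$ points $\hat x$, together with $(C_1+1)z$ additional copies of each $q\in H_h$. Run the algorithm of Fact 1 with $z$ discards and $a=1,2,\dots,|Q|$, and take the first solution $A$, if any, of cost at most $10C_1zr^2$. This solution retains at least $n-z$ of the points $\hat x$. List a corresponding set $\mathcal Y\subseteq\mathcal X$ of exactly $n-z$ points.

Distinct net points are more than $4r$ apart. If some $q\in H_h$ were missing from $A$, its retained copies would cost more than $16C_1zr^2$. Thus $H_h\subseteq A$. For the same reason, $A$ displaces at most $C_1z$ points of $\mathcal Y$.

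Now fix $(\mathcal I,O)$. Removing points from $\mathcal I$ increases neither its cost nor its tail, so assume $|\mathcal I|=n-z$. Write $\tau=\tau_z(\mathcal I,O)$. If $\tau\ge U$, the first listed set proves the claim. Otherwise (1) and (2) give $zU/(40n)\le\tau<U$, so one of the radii considered satisfies
$$\tau\le zr^2\le2\tau.$$

Fewer than $z$ points of $\mathcal I$ are farther than $r$ from $O$, and their total cost is at most $\tau$. Apply Lemma 1 with $R=\{x\in\mathcal I:d(x,O)\le r\}$ and $t=2z$. Since $|T|\le30z$,
$$\sum_{x\in\mathcal I\cap T}d(x,O)^2\le\tau+30zr^2\le31zr^2.$$
By part (a) and (6),
$$\sum_{x\in\mathcal I}d(\hat x,A_0)^2\le4\sum_{x\in\mathcal I\cap T}\big(d(x,O)+119r\big)^2\le8\,(31+30\cdot119^2)\,zr^2\le C_1zr^2.$$

The additional copies cost nothing under $A_0$. Hence, for this $r$ and the $h$ of Lemma 1, the run with $a=|A_0|$ meets the cost bound. The solution $A$ taken by the filter therefore has $|A|\le|A^*|$.

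Let $O'$ be given by part (b), and let $J$ be the set of points of $\mathcal Y$ that lie in $T$ or are displaced by $A$. Then $|J|\le(30+C_1)z$ and $\mathcal Y\setminus J\subseteq\mathcal I$. Therefore
$$\begin{aligned}\Lambda(\mathcal Y,O')&\le\Lambda(\mathcal I,O)+\sum_{x\in J}\big(d(\hat x,A)+63r\big)^2\\&\le\Lambda(\mathcal I,O)+\big(20C_1+2\cdot63^2(30+C_1)\big)zr^2.\end{aligned}$$
Since $zr^2\le2\tau$ and $|O'|\le k$, the theorem follows. □

**Corollary 1.** *Let the loss be moderate and let $\mathcal A$ be $\alpha$-approximate. Let $(\mathcal I,O)$ be a reference clustering with $|O|\le k$, and put $c_x=g(d(x,O))$. Suppose that, for some $p>1$,*
$$\Big(\frac1{|\mathcal I|}\sum_{x\in\mathcal I}c_x^p\Big)^{1/p}\le\frac{\kappa}{|\mathcal I|}\sum_{x\in\mathcal I}c_x.$$
*Then $RF_z(\mathcal A)$ clusters exactly $n-z$ points, with at most $k$ centers, at cost at most*
$$\alpha\Big(1+C\kappa\,(z/|\mathcal I|)^{1-1/p}\Big)\Lambda(\mathcal I,O).$$

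*Proof.* By Hölder's inequality,
$$\tau_z(\mathcal I,O)\le z^{1-1/p}\Big(\sum_xc_x^p\Big)^{1/p}\le\kappa\,(z/|\mathcal I|)^{1-1/p}\Lambda(\mathcal I,O).$$
Apply Theorem 2. □

The hypothesis concerns only the clean points, and the bound does not depend on $k$ or on the dimension. For fixed $p$ and $\kappa$, and for $z=o(n)$, every noise-free approximation ratio therefore carries over with a factor $1+o(1)$. This includes the ratio $1+2/e+\varepsilon$ for metric $k$-medians. It also includes the approximation schemes for doubling and minor-free metrics (Friggstad et al., 2019; Cohen-Addad et al., 2019).

The tail term can also be traded for further deletions, with no hypothesis on the data.

**Corollary 2.** *For a moderate loss and $0<\varepsilon\le1/2$, one can compute in polynomial time a list of subsets of $\mathcal X$, each omitting at most $\varepsilon^{-O(1)}z$ points, one of which satisfies $\mathrm{OPT}_k(\mathcal Y)\le(1+\varepsilon)\mathrm{OPT}_{k,z}$.*

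*Proof.* Let $b=O(\log(1/\varepsilon))$ be an integer with $(1+1/C)^b\ge1+3/\varepsilon$. Combine the lists of Theorem 2 for the budgets $z_i=2^iz$, $0\le i<b$, listing the empty set if $z_i\ge n$. If $\mathrm{OPT}_{k,z}=0$, then (1) gives the claim. So assume that $\mathrm{OPT}_{k,z}>0$ and that all $z_i<n$.

Take $(\mathcal I,O)$ with $|\mathcal I|=n-z$, $|O|\le k$ and cost $\Lambda\le(1+\varepsilon/3)\mathrm{OPT}_{k,z}$. Let $G_i$ be the cost of its $2^iz-z$ most expensive points (all its points, if there are fewer). Deleting them gives a reference clustering for the budget $z_i$, with cost $\Lambda-G_i$ and tail $G_{i+1}-G_i$.

By Theorem 2, it suffices to find $i<b$ with $C(G_{i+1}-G_i)\le G_i+\varepsilon\Lambda/3$. If there were none, then
$$G_b+\varepsilon\Lambda/3>(1+1/C)^b\,\varepsilon\Lambda/3\ge\Lambda+\varepsilon\Lambda/3,$$
contradicting $G_b\le\Lambda$. □

### SMALL NOISE SETS

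The solution $A^*$ of the coarse problem displaces few points. This allows the coarse problem to be solved exactly, in time that is exponential only in the size of the noise.

**Theorem 3.** *Fix $\varepsilon>0$. Let the loss be moderate, and let $E$ be finite and given explicitly. There is a filter that runs in time $2^{O(z)}\mathrm{poly}(n,|E|)$ and lists $O(\log2z)$ sets, one of which satisfies*
$$\mathrm{OPT}_k(\mathcal Y)\le(1+\varepsilon)\,\mathrm{OPT}_{k,z}.$$
*The implicit constants depend only on $\varepsilon$.*

The running time is polynomial whenever $z=O(\log n)$, for all $k$. The theorem also covers $k$-means in Euclidean space of any dimension. One takes $E$ to be the set of means of multisets of $\lceil1/\varepsilon\rceil$ data points, which contains a $(1+\varepsilon)$-optimal center for every cluster (Inaba et al., 1994).

One further lemma is needed.

**Lemma 3.** *Let $H\subseteq Q$, an integer $s\ge1$ and $\Gamma\ge0$ be given. Consider the pairs $(A,\mathcal Y)$ such that $A$ is nonempty, $H\subseteq A\subseteq E$, $|\mathcal Y|=n-z$, the set $A$ displaces at most $s$ points of $\mathcal X$, and $\sum_{x\in\mathcal Y}d(\hat x,A)^2\le\Gamma$. In time $2^{O(s)}\mathrm{poly}(n,|E|)$ one can find such a pair with minimum $|A|$, or report that there is none.*

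*Proof.* A *plan* consists of disjoint nonempty groups of points of $Q\setminus H$, a target for each group, and an integer $0\le z_q\le n_q$ for each grouped point $q$. A target is either a point of $E$ or, if $H\neq\emptyset$, the set $H$. We associate three quantities with a plan.

- Its *cost* is the sum of $(n_q-z_q)\,d(q,\text{target})^2$ over the grouped points.
- Its *load* is the sum of $n_q$ over the grouped points at positive distance from their targets.
- Its *size* is the number of ungrouped points of $Q$, plus the number of groups whose target is a point.

The plan is *valid* if its cost is at most $\Gamma$, its load is at most $s$, and $\sum_qz_q\le z$.

A valid plan yields a pair as in the lemma, with $|A|$ at most the size of the plan. Let $A$ consist of the ungrouped points and the point targets. Discard $z_q$ of the points with $\hat x=q$, and then arbitrary further points until $z$ have been discarded.

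Conversely, take a pair $(A,\mathcal Y)$. At most $s$ points of $Q$ lie outside $A$, because $n_q\ge1$ for all $q$. Group them by their nearest point $a\in A$. If $a\in H$, give the group the target $H$. Otherwise give it the target $a$, and add $a$ to the group if $a\in Q$. Let $z_q$ count the points $x\notin\mathcal Y$ with $\hat x=q$. This is a valid plan of size at most $|A|$, with at most $2s$ grouped points.

It remains to find a smallest valid plan with at most $2s$ grouped points. Naor et al. (1995) construct, in time $2^{O(s)}\mathrm{poly}(n)$, a family of colorings of $Q$ with $2s$ colors such that every set of at most $2s$ points receives distinct colors under some member of the family. Fix a coloring, and consider only plans whose grouped points have distinct colors.

For each set of colors, each total load, each total number of discards and each number of point targets, we compute the least cost of a plan with these parameters. For a single group with a fixed target, a dynamic program processes the colors one at a time and chooses a point $q$ and a value $z_q$ for each. Plans with several groups are obtained by splitting the color set into two parts and combining their table entries. Disjoint color sets guarantee disjoint groups, and there are at most $3^{2s}$ splits. The parameters determine the size of the plan, so a smallest valid plan can be read from the tables. □

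*Proof of Theorem 3.* Assume $g(s)=s^2$, and compute $U$ as in (1). If $U=0$, list the retained points of that solution. Otherwise let $\theta>0$ be a sufficiently small constant depending on $\varepsilon$. For $1\le i\le\lceil1/\theta\rceil$, put
$$t=2^{i+1}z,\qquad r^2=4\theta U/t.$$
For each $h\in L_t$ and each multiple $\Gamma$ of $\theta U$ in $[0,2U]$, apply Lemma 3 with $H=H_h$ and $s=15t$, and list the resulting $\mathcal Y$, if any. The running time and the length of the list are as claimed.

Let $(\mathcal I,O)$ attain $\mathrm{OPT}_{k,z}$. Sort its costs as $c_1\ge c_2\ge\cdots$, and pad the sequence with zeros. The index blocks $(2^{i-1}z,2^iz]$ are disjoint, so for some $i\le\lceil1/\theta\rceil$ the costs in the $i$th block sum to at most $\theta U$. For this $i$,
$$c_{2^iz}\le\frac{\theta U}{2^{i-1}z}=r^2.$$
Thus $R=\{x\in\mathcal I:d(x,O)\le r\}$ satisfies $|\mathcal X\setminus R|\le z+2^iz\le t$.

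Apply Lemma 1, and let $\Phi=\Lambda(\mathcal I\setminus R,O)\le U$. By part (a) and the triangle inequality for the Euclidean norm,
$$\Big(\sum_{x\in\mathcal I}d(\hat x,A^*)^2\Big)^{1/2}\le\sqrt\Phi+120r\sqrt{15t}=\sqrt\Phi+O(\sqrt{\theta U}).$$
Here and below, the constants in $O(\cdot)$ are absolute. For small $\theta$, one of the enumerated values of $\Gamma$ therefore admits the pair $(A^*,\mathcal I)$ and satisfies $\sqrt\Gamma\le\sqrt\Phi+O(\sqrt{\theta U})$. For this $\Gamma$ and the $h$ of Lemma 1, the pair $(A,\mathcal Y)$ that is found has $|A|\le|A^*|$.

Let $O'$ be given by part (b). At most $30t$ points lie in $T$ or are displaced by $A$. The other points of $\mathcal Y$ belong to $R$, and their cost does not increase. Hence
$$\Lambda(\mathcal Y,O')\le(\mathrm{OPT}_{k,z}-\Phi)+\big(\sqrt\Gamma+63r\sqrt{30t}\big)^2\le\mathrm{OPT}_{k,z}+O(\sqrt\theta)\,U.$$
By (1), this is at most $(1+\varepsilon)\mathrm{OPT}_{k,z}$ when $\theta$ is a small enough multiple of $\min\{1,\varepsilon^2\}$. □

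## 7. Limits of the Filtering Paradigm

We now show that the additive errors of Theorems 1 and 2, and the running time of Theorem 3, have the right order. The lower bounds hold even when the listed sets are clustered optimally, and even when slightly more than $z$ points may be deleted.

**Theorem 4.** *There is a constant $\eta>0$ such that the following hold for Euclidean $k$-means. Consider deterministic procedures that list subsets of $\mathcal X$ of size at least $n-(1+\eta)z$.*

*(i) Unless P = NP, no polynomial-time procedure, given $\mathcal X$, $k$, $z$ and $r$, lists for every reference clustering with $k$ centers and radius at most $r$ a set $\mathcal Y$ with*
$$\mathrm{OPT}_k(\mathcal Y)\le\Lambda(\mathcal I,O)+\eta zr^2.$$
*This remains true if the guarantee is required only when $z/n$ and $zr^2/\Lambda(\mathcal I,O)$ are below any fixed positive constant.*

*(ii) Unless Gap-ETH fails, no procedure with running time $2^{o(z)}\mathrm{poly}(n)$ always lists a set $\mathcal Y$ with $\mathrm{OPT}_k(\mathcal Y)\le(1+\eta)\mathrm{OPT}_{k,z}$.*

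By (2), part (i) also rules out the additive error $\eta\,\tau_z(\mathcal I,O)$.

We use the standard gap version of vertex cover. There are constants $\Delta\ge1$ and $0<\gamma\le1$ for which the following problem is NP-hard (Papadimitriou & Yannakakis, 1991; Arora et al., 1998). Given a graph with $N$ vertices and maximum degree at most $\Delta$, and an integer $1\le k<N$, distinguish graphs that have a vertex cover of size $k$ from graphs that have none of size at most $k+\gamma N$.

Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) asserts that gap 3-SAT with linearly many clauses requires exponential time. The reduction from that problem has linear size, so under Gap-ETH the problem above, for suitable $\Delta$ and $\gamma$, requires time $2^{\Omega(N)}$.

Let the graph have $M\le\Delta N/2$ edges, and set
$$s=\frac{\gamma}{8\Delta},\qquad W=\Big\lceil\frac{112\Delta}{\gamma s^2}\Big\rceil,\qquad\psi=\frac{\gamma N}{10}.$$
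The dataset $\mathcal X_G\subseteq\mathbb R^N$ has $W$ copies of the point $3e_v$ for each vertex $v$, and one point $2(e_u+e_v)$ for each edge $uv$. The squared distance from an edge point to a vertex point is 5 if they are incident and 17 otherwise. Distinct vertex points are at squared distance 18.

The next lemma shows that a good subset reveals a small cover, even if its centers are unknown.

**Lemma 4.** *Let $\mathcal Y\subseteq\mathcal X_G$ satisfy $|\mathcal Y|\ge kW+M-\psi$ and $\mathrm{OPT}_k(\mathcal Y)\le5M+\psi$. Let $S$ be the set of vertices with more than $W/2$ copies in $\mathcal Y$. Then $S$, together with one endpoint of each edge that it does not cover, is a vertex cover of size at most $k+\gamma N$.*

*Proof.* Fix an optimal clustering of $\mathcal Y$. Its cost is at most $4\Delta N$. Each center is within $s$ of at most one vertex point, and a vertex of $S$ with no center within $s$ contributes at least $Ws^2/2$ to the cost. Therefore
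$$|S|\le k+\frac{8\Delta N}{Ws^2}\le k+\frac{\gamma N}{14}.$$

Define the *gain* of a point $x\in\mathcal Y$ with center $c$ as $7-\|x-c\|^2$. By the hypotheses, the total gain is at least $7kW+2M-8\psi$. We bound the gain of each cluster from above.

First consider edge points. If $x=2(e_u+e_v)$ has positive gain, then $2\langle x,c\rangle>1+\|c\|^2\ge2\|c\|$, since $\|x\|^2=8$. So $\max\{c_u,c_v\}>\|c\|/4$. At most 16 coordinates of $c$ are this large. Thus the edge points of any cluster have total gain at most $7\cdot16\Delta\le Ws^2$. There are now three cases.

1. *No vertex point is within $s$ of $c$.* If the copies of at most one vertex have positive gain, they gain at most $(7-s^2)W$. For $j\ge2$ vertices, the squared distances from their points to $c$ sum to at least $9(j-1)$, so their copies gain at most $(9-2j)W\le5W$. Including the edge points, the cluster gains at most $7W$.
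2. *$c$ is within $s$ of $3e_v$, and $v\notin S$.* No other vertex point has positive gain. The cluster gains at most $7W/2+Ws^2\le7W$.
3. *$c$ is within $s$ of $3e_v$, and $v\in S$.* Only the copies of $v$ and the edges incident to $v$ have positive gain. The copies gain at most $7W$, and each such edge gains at most $7-(\sqrt5-s)^2\le2+5s$.

Let $M'$ be the number of edges covered by $S$. Summing over the clusters gives
$$7kW+2M-8\psi\le7kW+2M'+5sM.$$
Hence $M-M'\le4\psi+5sM/2\le(2/5+5/32)\gamma N$, and $|S|+M-M'\le k+\gamma N$. □

*Proof of Theorem 4.* Let $\eta=\gamma/(100W)$, $z=(N-k)W$ and $r^2=5$. Suppose that the graph has a vertex cover of size $k$. Let $O$ consist of its vertex points, and let $\mathcal I$ consist of their copies and all edge points. Then $|\mathcal I|=|\mathcal X_G|-z$, the radius is at most $r$, and $\Lambda(\mathcal I,O)=5M$.

Each of $\eta z$, $\eta zr^2$ and $5\eta M$ is at most $\psi/2$. So a procedure as in (i) or (ii) lists a set to which Lemma 4 applies. By forming the cover of Lemma 4 for every listed set and checking its size, we solve the gap problem. Since $z\le WN$, this proves (ii) and the first assertion of (i).

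For the second assertion of (i), write $n_G=|\mathcal X_G|$, $\xi=1/n_G$ and $n_0=n_G^4$. Add the $n_0$ points $Lf_0+\xi f_i$ for $1\le i\le n_0$, where $f_0,\dots,f_{n_0}$ are new orthonormal directions and $L=10n_G$. Allow $k+1$ centers. Extend the reference clustering by the new points and the center $Lf_0$. Its cost becomes $5M+n_G^2$, so both $z/n$ and $zr^2/\Lambda(\mathcal I,O)$ tend to zero as $N$ grows.

Consider an optimal clustering of a listed set that meets the guarantee. No center serves both old and new points, since this would cost at least $L^2/2$. At most $2n_G$ new points are deleted, so some center serves new points, and at most $k$ centers serve old points.

A cluster of $j$ new points costs at least $(j-1)\xi^2$. The retained new points therefore cost at least
$$(n_0-2n_G-k-1)\xi^2\ge n_G^2-1.$$
The retained old points thus cost at most $5M+\psi/2+1$, which is at most $5M+\psi$ for large $N$. There are at least $kW+M-\psi$ of them, so Lemma 4 applies to them. □

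## 8. Comparing the Paradigms

The following example shows how two noise points can cause a constant-factor loss.

**Example 1.** Consider $k$-means on the line, with $k=3$ and $z=2$. Place $m$ points at each of $0,1,2,3$, one point at $L$, one point at $2L$, and two points at $5L$. Here $m$ is large and $L$ is much larger than $m$.

Let $\mathcal I$ omit the points at $L$ and $2L$. With centers $1/2$, $5/2$ and $5L$, it has cost $m$, radius $1/2$ and tail $1/2$. Any other deletion of two points leaves at least two distant locations occupied, and leads to a cost of at least $5m-O(1)$.

Deleting the two points that are farthest from their second nearest neighbors removes the pair at $5L$ and loses a factor of 5. The guarantee of Fact 1 permits the same deletion. So it is not enough to run a constant-factor robust algorithm and then recluster the points that it keeps.

For truncation, Theorem 2 of Ben-David & Haghtalab (2014) gives an additive bound of order $L^2$ here. The interval of thresholds in their Theorem 3 is empty, because one cluster is no larger than the noise set.

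In contrast, the additive errors of our Theorem 1 (with $r=1/2$) and Theorem 2 are independent of $m$ and $L$. For large $m$, both filters must therefore list $\mathcal I$ itself.

## 9. Concluding Remarks

Noise removal can be separated from centroid-based clustering. A short list of deletions, computed without reference to the clustering algorithm, confines the effect of $z$ arbitrary noise points to $O(z)$ of the retained points. For $k$-means, the resulting additive error has the best order available to a polynomial-time filter. Under Gap-ETH, the time needed to reduce the loss to a factor $1+\varepsilon$ on all inputs, for small fixed $\varepsilon$, is $2^{\Theta(z)}$ up to polynomial factors.

The results have two limitations. Our constants are large, and we have not tried to optimize them. In particular, Theorem 2 does not improve on specialized robust algorithms when the $z$ most expensive clean points carry a large share of the cost. Also, Theorem 4 concerns filters only, and does not limit methods that adapt the deletions to the answers of the clustering algorithm. It remains open whether the guarantee of Theorem 2 can be obtained with small constants in near-linear time.
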